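# A 1/e law for the upper class: Nash stability in the shopping trouble model at strong envy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gros's shopping trouble model, envy splits identical agents into two classes, and the upper class found by evolutionary dynamics shrinks to a single agent as envy grows. It is shown that this shrinking is incompatible with Nash stability. Rewards are evaluated on the stable branch of their self-consistency equation, as in Gros's solution, and equilibria without migration are considered. Above an explicit level of envy, the upper class obeys a lower bound valid for all system sizes and all utility functions bounded by one. Where a monarchy was reported among 100 agents, the upper class needs at least ten members. When envy and population grow at fixed competition, the upper class fraction of every such equilibrium tends to $1/e$. For large societies with strong envy we prove that two classes are unavoidable, and confine the upper class fraction to an explicit window. Exact Nash equilibria are constructed at positive densities below the carrying capacity, together with attractors of the continuous-time replicator dynamics whose regret vanishes in large societies. For Gros's reference parameters they fill the window.

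## 1. Background

How small can an elite be, if nobody outside it is to gain by behaving like its members? We study this question for the shopping trouble model of Gros [1], in which identical agents compete for options and compare their rewards with the mean reward. In simulations the society splits into an upper class playing pure strategies and a lower class sharing one mixed strategy. The upper class shrinks with increasing envy until one or two agents remain, a state called monarchy. The later study [2] reports the same outcome for much larger envy.

Both papers describe these states as Nash equilibria, identifying Nash stability with stability under replicator dynamics. For a variant of the model, Gros speaks more cautiously of local Nash equilibria [3]. The distinction matters because a reward depends nonlinearly on the agent's own strategy. To our knowledge, large unilateral deviations have not been analyzed for this model, and existence of class separated Nash equilibria has not been proved.

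Equilibria and dynamics are well understood for several status games in which agents compare actions, such as consumption [4–6]. In the shopping trouble model they compare the rewards themselves, so that rewards solve a fixed point problem. Games of this type go back to work on interdependent utilities [7,8]. We follow the approach of Ray and Vohra [8], which is to solve for the rewards at each strategy profile and then apply the usual Nash condition.

We find that, for strong envy, the separation into two classes can be upgraded to a theorem about Nash equilibria, but the shrinking of the upper class cannot. Nash stability drives the upper class fraction towards $1/e$.

The two-class ansatz in our construction is due to Gros, as is the observation that the lower class levels out differences in utility [1]. The dynamical argument uses the standard relative entropy Lyapunov function [9].

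## 2. Model

There are $M\ge2$ agents and $N$ options with utilities $v_i\le1$. Agent $\alpha$ selects option $i$ with probability $p_i^\alpha$. With competition $\kappa>0$ and envy $\varepsilon>0$, the payoffs and rewards of [1] are

$$
E_i^\alpha=v_i-\kappa\sum_{\beta\ne\alpha}p_i^\beta+\varepsilon p_i^\alpha\log\frac{R^\alpha}{\bar R},
\qquad R^\alpha=\sum_ip_i^\alpha E_i^\alpha,
\qquad \bar R=\frac1M\sum_\alpha R^\alpha. \tag{1}
$$

The *reference society* of [1] has $\kappa=0.3$, $M=N$, and utilities $1-(1-x)^2$ on an equidistant grid in $[0,2]$.

In terms of the income $I^\alpha=\sum_ip_i^\alpha\big(v_i-\kappa\sum_{\beta\ne\alpha}p_i^\beta\big)$ and the purity $s^\alpha=\sum_i(p_i^\alpha)^2$, each reward solves

$$
R=I+\varepsilon s\log(R/\bar R). \tag{2}
$$

For given $\bar R$, the function $R-\varepsilon s\log(R/\bar R)$ is strictly convex, with its minimum at $R=\varepsilon s$. Equation (2) may therefore have two roots, one or none. To obtain a game we assign rewards in all three cases.

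- **Two roots.** The agent receives the larger one. Only this root is stable under iteration of (2) at fixed $\bar R$. It is also the root occupied by the upper class in [1], see Sect. 3.4.
- **No root.** The agent migrates and receives zero. This is our formalization of the migration postulated in [1]. Its strategy still counts in the competition term, and its zero counts in the mean.
- **A double root.** The agent stays with some probability, common to all such agents, and receives that fraction of the root.

The average of the assigned rewards is a nonincreasing function of the trial value $\bar R$, whose jumps are filled by the third rule. It diverges as $\bar R\to0$ and vanishes for large $\bar R$. Hence every profile has exactly one self-consistent mean and one vector of rewards.

A *state* is a profile in which every agent has two roots, so that nobody migrates and (1) holds as written. The last two rules serve only to evaluate deviations. The *regret* of a state is the supremum of the gains that a single agent can achieve by changing strategy. A *Nash state* has regret zero.

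The *upper class* consists of the agents with $R^\alpha>\bar R$, and $f_{\rm U}$ is their fraction. All other agents form the *lower class*. No assumption is made on the strategies of either class.

Throughout, envy is assumed to be *strong*:

$$
\varepsilon>1,\qquad \varepsilon-\kappa>e^{1-1/\varepsilon}. \tag{3}
$$

For $\kappa=0.3$ this holds for all $\varepsilon\ge2$, which covers the monarchy regime $\varepsilon>2.2$ of [1].

## 3. Results

For $d\ge0$, let $X(d)\ge1$ be the solution of $X-1-\log X=d$. The function $X$ is increasing and concave, and $X(d)=1+O(\sqrt d)$ for small $d$. For $0<W\le1$ define

$$
f_-(W)=\frac{e^{r-1}-r}{X(k)-r},\qquad
f_+(W)=\frac{e^{r+k-1}-r}{1-r},\qquad
r=\frac W\varepsilon,\quad k=\frac\kappa\varepsilon. \tag{4}
$$

### 3.1 Minimal size of the upper class

**Theorem 1.** *Assume (3), and let $M$, $N$ and the utilities $v_i\le1$ be arbitrary. Every state with regret at most $\varepsilon-1$, and in particular every Nash state, satisfies*

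$$
f_{\rm U}\ \ge\ f_-(1)-\frac1M. \tag{5}
$$

*If (5) fails, each lower class agent gains more than $\varepsilon-1$ by switching to a pure strategy. Moreover, every state with regret at most $\varepsilon-1$ satisfies*

$$
\Big|f_{\rm U}-\frac1e\Big|+\Big|\frac{\bar R}\varepsilon-\frac1e\Big|
\ \le\ C\Big(\frac1{\sqrt\varepsilon}+\frac1M\Big), \tag{6}
$$

*where $C$ depends only on $\kappa$.*

For $\kappa=0.3$ and $\varepsilon\ge2.2$ one has $f_-(1)>0.107$. A Nash state of 100 agents then has at least ten upper class members. In a monarchy state each lower class agent can gain more than $1.2$, which exceeds the utility of the best option.

The constant $1/e$ has a simple origin. When incomes are negligible compared with $\varepsilon$, a pure strategy has a reward solving $R=\varepsilon\log(R/\bar R)$. This equation is solvable as long as $\bar R\le\varepsilon/e$. Joining the upper class therefore pays until the mean reaches $\varepsilon/e$. At that point each member receives $\varepsilon$, so the members make up a fraction $1/e$.

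### 3.2 Two classes and a universal window

**Theorem 2.** *Fix $\kappa$ and $\varepsilon$ satisfying (3). Consider states with $M\to\infty$ whose regret tends to zero, with $N$ and $v_i\le1$ varying arbitrarily. Let $W=\max_i\big(v_i-\kappa\sum_\beta p_i^\beta\big)$. Then $0<W\le1$, and the following hold uniformly over agents.*

1. *Lower class agents have purity $o(1)$ and reward $W+o(1)$.*
2. *Upper class agents have purity $1-o(1)$ and rewards between $\varepsilon-o(1)$ and $\varepsilon X(\kappa/\varepsilon)+o(1)$.*
3. *The upper class fraction satisfies $f_-(W)-o(1)\le f_{\rm U}\le f_+(W)+o(1)$.*

The window is universal in the sense of [1]. The utility function enters only through one number, here the lower class reward.

### 3.3 Exact Nash states

Define $E_{\rm c}$ by $\sum_i(v_i-E_{\rm c})_+=\kappa M$, where $x_+=\max(x,0)$. As in [1], a large society is below its carrying capacity when $E_{\rm c}>0$. We also consider the continuous-time replicator dynamics

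$$
\dot p_i^\alpha=p_i^\alpha\,(E_i^\alpha-R^\alpha), \tag{7}
$$

with rewards evaluated self-consistently.

**Theorem 3.** *Fix $\kappa$ and $\varepsilon$ satisfying (3). Consider societies with $M\to\infty$, $N=O(M)$, $v_i\le1$, and $E_{\rm c}$ bounded below by a positive constant. For all large $M$ there exist*

1. *a Nash state, and*
2. *an asymptotically stable fixed point of (7) that is a state with regret $O(1/M)$.*

*In both, the upper class plays pure strategies and the lower class one common mixed strategy.*

*Suppose in addition that $E_{\rm c}\to E$, that $f_-(E)<f<f_+(E)$, and that*

$$
\sum_i\big\lfloor (v_i-E_{\rm c})_+/\kappa\big\rfloor\ \ge\ fM. \tag{8}
$$

*Then both can be chosen with $f_{\rm U}\to f$ and $W\to E$.*

For the reference society $E=1-(3\kappa/2)^{2/3}\approx0.413$. A fraction $\sqrt{1-E-\kappa}>0.535$ of the options has $v_i\ge E+\kappa$. For $\varepsilon\ge2$ one has $f_+(E)\le e^{(E+\kappa)/\varepsilon-1}<0.526$. Thus (8) holds throughout the window, and neither end of the window in Theorem 2 can be improved.

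### 3.4 Monarchy vs. Nash stability

With $A=1+(e^{\kappa/\varepsilon}-1)/f_{\rm U}$, the lower and upper class rewards derived in [1] read

$$
R_{\rm L}=\varepsilon\,\frac{\log A}{A-1},\qquad
R_{\rm U}=A\,R_{\rm L},\qquad
\bar R=e^{\kappa/\varepsilon}R_{\rm L}. \tag{9}
$$

Since $A\log A>A-1$, one has $R_{\rm U}>\varepsilon$. The upper class of [1] thus sits on the larger root of (2).

The table compares (9) with the Nash window, for large reference societies with the same lower class reward $R_{\rm L}=W=E$.

| $\varepsilon$ | $f_{\rm U}$ from (9) | $f_-(E)$ | $f_+(E)$ |
|---|---|---|---|
| 2 | 0.013 | 0.170 | 0.402 |
| 2.2 | 0.010 | 0.179 | 0.395 |
| 5 | 0.0013 | 0.243 | 0.372 |
| 20 | 0.00006 | 0.305 | 0.368 |
| $\to\infty$ | 0 | $1/e$ | $1/e$ |

The failure of (9) does not depend on which root the deviating agent receives. Under (3), the solution (9) with $0<R_{\rm L}\le1$ has $R_{\rm L}<\bar R<\varepsilon e^{R_{\rm L}/\varepsilon-1}<\varepsilon$. At this mean, a pure strategy with income $R_{\rm L}$ has two roots, and both exceed $\bar R$.

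## 4. Methods

From now on utilities, incomes and rewards are measured in units of $\varepsilon$. We write $y$ for the mean reward, $k=\kappa/\varepsilon$ and $\lambda=1/\varepsilon$. Utilities and incomes are at most $\lambda<1$, and (2) becomes $R=I+s\log(R/y)$. Since $re^{1-r}$ increases on $(0,1)$, condition (3) gives

$$
re^{1-r}\le\lambda e^{1-\lambda}<1-k\qquad(0<r\le\lambda). \tag{10}
$$

In particular $\lambda+k<1$.

"Root" always means the largest root, which satisfies $R\ge s$. Primes denote quantities after a deviation. The load of option $i$ is $L_i=\sum_\beta p_i^\beta$, and $|\cdot|$ is the Euclidean norm.

### 4.1 The reward equation

**Lemma 1.** *Let $0<r\le\lambda$ and $\sigma=r/(1-k)$. Let $R$ be the root of an agent with $I\le r+ks$.*

*(a) If $s>\sigma$, then $R>y$.*

*(b) If $s\le\sigma<y$, then $R\le r$.*

*(c) If $R\ge y$, then $I\ge1+\log y$ and $R\le X(I-1-\log y)$.*

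*Proof.* (a) Here $R\ge s>r+ks\ge I$, so $\log(R/y)>0$.

(b) We have

$$
R\le r+s\,[\,k+\log(R/y)\,]. \tag{11}
$$

Suppose $R>r$, so that the bracket is positive. If $R>\sigma$, replacing $s$ by $\sigma$ gives $R<\sigma+\sigma\log(R/\sigma)<R$, which is impossible.

If $R\le\sigma$, replacing $s$ by $R$ gives $\psi(R)\le r$, where $\psi(x)=x[1-k-\log(x/y)]$. But $\psi$ decreases for $x\ge R$, its derivative being $-k-\log(x/y)$. Hence $\psi(R)\ge\psi(\sigma)>r$, again a contradiction.

(c) Since $s\le1$, we have $R\le I+\log(R/y)$. That is, $0\le R-1-\log R\le I-1-\log y$. ∎

With $r=\lambda$, part (c) applies to every agent. Somebody receives at least the mean, so every profile has

$$
y\le e^{\lambda-1}<1. \tag{12}
$$

Part (c) also bounds all rewards by an absolute constant when $1/3\le y<1$.

**Lemma 2.** *If an agent $\alpha$ with $I^\alpha\ge-1$ deviates from a state, then $y'\le\max(y,1/3)+O(M^{-1/2})$.*

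*Proof.* Assume $y'>\max(y,1/3)$. The income of $\beta\ne\alpha$ rises by at most $d_\beta=k\langle p^\beta,p^\alpha\rangle$, and

$$
\sum_{\beta\ne\alpha}d_\beta=\langle v,p^\alpha\rangle-I^\alpha\le2.
$$

At fixed $y$, an income increase $d$ raises a root by an amount $\Delta$ with

$$
d=\Delta-s\log(1+\Delta/R)\ge\Delta-\log(1+\Delta),
$$

where we used $s\le R$ and $s\le1$. Thus $\Delta\le X(d)-1$. Raising the mean only lowers rewards, and the new reward of $\alpha$ is bounded. Concavity of $X$ gives $y'\le y+X(2/M)-1+O(1/M)$. ∎

### 4.2 Counting the upper class

We prove Theorem 1. Take any lower class agent $\alpha$, and let

$$
r=\max_i\Big(v_i-k\sum_{\beta\ne\alpha}p_i^\beta\Big)
$$

be the best income available to it. Its envy term is nonpositive, so $0<R^\alpha\le I^\alpha\le r\le\lambda$. Put $y_0=e^{r-1}$. By (10), $\sigma=r/(1-k)<y_0$.

Whatever strategy $\alpha$ plays, every other agent has

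$$
I^\beta\le\sum_ip_i^\beta\Big(v_i-k\sum_{\gamma\ne\alpha,\beta}p_i^\gamma\Big)\le r+ks^\beta.
$$

Lemma 1 therefore applies with the same $r$ before and after a deviation of $\alpha$.

Let $\alpha$ switch to a pure strategy with income $r$. If $y'<y_0$, it receives $X(r-1-\log y')>1$. It then gains more than $1-\lambda$, which is $\varepsilon-1$ in the original units. It remains to derive (5) and (6) from $y'\ge y_0$.

*The lower bound.* Let $B$ be the set of agents $\beta\ne\alpha$ with $s^\beta>\sigma$ that still have a root after the switch. By Lemma 1(a), they all belong to the upper class of the original state.

After the switch, the agents in $B\cup\{\alpha\}$ receive at most $X(k)$, by parts (a) and (c). Everybody else receives at most $r$, by part (b) or by migration. Hence

$$
y_0\le y'\le r+\frac{|B|+1}{M}\,\big(X(k)-r\big),
$$

and so

$$
f_{\rm U}\ge\frac{|B|}M\ge\frac{e^{r-1}-r}{X(k)-r}-\frac1M. \tag{13}
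$$

The quotient decreases in $r$, because the numerator of its derivative is

$$
(e^{r-1}-1)(X(k)-r)+e^{r-1}-r\le(2-r)e^{r-1}-1<0.
$$

Replacing $r$ by $\lambda$ proves (5).

*The $1/e$ law.* The left side of (6) is bounded, so we may assume that $\varepsilon$ and $M$ are large. Put $\delta=\varepsilon^{-1/2}+M^{-1}$. By (13), $f_{\rm U}\ge|B|/M\ge1/e-O(\delta)$.

The new root $R'$ of an agent $\beta\in B$ exceeds $y'\ge y_0$, and $\log(R'/y_0)\le R'-r$. So (11) gives $R'-r\le s^\beta(k+R'-r)$, whence

$$
s^\beta\ge\frac{y_0-r}{y_0-r+k}=1-O(1/\varepsilon).
$$

In the original state $R^\beta>s^\beta$, so $y\ge1/e-O(\delta)$. Together with (12), this proves the estimate for the mean, and we may assume $y\ge1/3$.

Finally, an upper class agent has $R\le\lambda+R\log(R/y)$, because $s\le R$. Therefore $R\ge y\,e^{1-3\lambda}$. All rewards are positive and their mean is $y$, so $f_{\rm U}\le e^{3\lambda-1}$. ∎

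### 4.3 Large societies

We prove Theorem 2. Put $w_i=v_i-kL_i$ and $r=\max_iw_i$. Then $I^\alpha=\langle w,p^\alpha\rangle+ks^\alpha\le r+ks^\alpha$. A lower class agent has $s<R\le I$, which forces $r>0$.

*The mean.* The best income available to a lower class agent is at least $r$. As in Sect. 4.2, its switch to a best pure strategy must produce $y'\ge e^{r-1}>1/e$. Lemma 2 and Lemma 1(c) give

$$
e^{r-1}-o(1)\le y\le e^{r+k-1}. \tag{14}
$$

By (10), there is a constant $c>0$ such that $r/y\le1-k-c$ for large $M$. In particular $\sigma<y$. Every agent has $I\ge s(1+\log(y/s))\ge-1$, so Lemma 2 gives $y'\le y+o(1)$ for every deviation.

*The upper class.* If $R>y$, then (11) and $s\le R$ give $\log(R/y)\ge1-k-r/y\ge c$. Let such an agent switch to a pure strategy with income $I'\ge I$. The function $g(x)=x-\log(x/y')$ satisfies

$$
g(R)=I-(1-s)\log(R/y)+\log(y'/y)\le I'-c(1-s)+o(1).
$$

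The slope of $g$ is less than one, so the agent gains at least $I'-g(R)$ whenever this is positive. Thus $s=1-o(1)$, and $R\ge s=1-o(1)$. Lemma 1(c) and (14) give $R\le X(k)+o(1)$.

It follows that $f_{\rm U}\le y+o(1)$. By (12), the size $m$ of the lower class tends to infinity.

*The lower class.* By Lemma 1(a,b), its members have $R\le r$. Hence $\log(y/R)\ge-\log(1-k-c)\ge k+c$, and

$$
R^\beta\le\langle w,p^\beta\rangle-c\,s^\beta\le r-c\,s^\beta. \tag{15}
$$

Let $\bar q$ be the average lower class strategy, and put $\omega=\langle w,\bar q\rangle$. By (15), $\omega>0$ and the poorest agent receives at most $\omega$. Also

$$
km|\bar q|^2\le k\langle L,\bar q\rangle=\langle v,\bar q\rangle-\omega\le1,
$$

so $|\bar q|=o(1)$.

Consider the strategy that plays an option maximizing $w_i$ with probability $t$, and $\bar q$ otherwise. Any agent adopting it has income $I'\ge\omega+t(r-\omega)$ and purity $s'\le t^2+o(1)$. Since $y'<1$, its new reward exceeds every $x\in(0,1)$ with

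$$
x+s'\log(1/x)<I'. \tag{16}
$$

Suppose that $r-\omega\ge\delta$ along a subsequence, for a fixed $\delta>0$. Fix $t\in(0,1)$ with $t\log(2/(t\delta))<\delta/4$. Then $x=\omega+t\delta/2$ satisfies (16) for large $M$, and the poorest agent gains at least $t\delta/2$. This is impossible, so $\omega=r-o(1)$.

Suppose next that some agent has $R\le r-\delta$ along a subsequence. Then $r>\delta$, and (16) holds for large $M$ with $t=0$ and $x=r-\delta/2$. This is again impossible. All lower class rewards are therefore $r-o(1)$, and (15) gives $s^\beta=o(1)$.

*The window.* We now have $y-r=f_{\rm U}(\bar R_{\rm U}-r)+o(1)$, where the mean upper class reward $\bar R_{\rm U}$ lies in $[1-o(1),X(k)+o(1)]$. Inserting (14) proves the third claim. ∎

Theorems 1 and 2 also hold if a deviating agent regards the mean as fixed. One sets $y'=y$ and, in Sect. 4.2, counts the rewards of the original state. In that version the treatment of other agents' migration plays no role.

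### 4.4 Placing the upper class

We turn to Theorem 3. Implied constants may now depend on $\kappa$, $\varepsilon$, $f$ and the bounds in its hypotheses, but not on $M$.

A *placement* puts $n_i$ agents on the pure strategy $i$, leaving $m=M-\sum_in_i$ agents. Define

$$
a_i=v_i-kn_i,\qquad S(x)=\sum_i(a_i-x)_+,\qquad S(r)=km,\qquad J_i=k+\min(a_i,r),
$$

where the third equation determines $r$. The remaining agents will level the best options down to about $r$. An agent placed on $i$ will then have an income close to $J_i$.

The function $S$ is convex and $S(\lambda)=0$. For $r>0$, comparison with the chord between $r$ and $\lambda$ gives

$$
|S(x)-km|\ge km\,|x-r|\qquad(x\le\lambda). \tag{17}
$$

We seek a placement and a number $\phi$ such that, for a constant $c>0$ and all occupied $i$,

$$
m\ge cM,\qquad r\ge c,\qquad r+c\le\phi\le J_i-c, \tag{18}
$$

$$
G:=\frac1M\Big(mr+\sum_{i:\,n_i>0}n_iX(J_i-\phi)\Big)-e^{\phi-1}=o(1). \tag{19}
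$$

Under (18), occupied options have $0<J_i\le k+a_i\le\lambda$. Thus $n_i=O(1)$, and $\phi<\lambda$ as soon as one option is occupied.

*General utilities.* Place $U$ agents one at a time, each on an option with the currently largest $a_i$. Let $U$ run from $0$ to $U_1=\lceil e^{\lambda-1}M\rceil$, so that $m/M$ stays bounded away from zero.

Each step lowers $S$ by at most $k$ and lowers $km$ by exactly $k$. Hence $r$ never falls below its initial value $E_{\rm c}$. By (17), it changes by $O(1/M)$ per step.

Occupied options satisfy $a_i+k\ge\max_ja_j$, while $km=S(r)\le N(\max_ja_j-r)$. Therefore $J_i\ge r+k\min(1,m/N)$. Since $N=O(M)$, condition (18) holds with $\phi=r+c$, for a small $c$ independent of $U$.

At $U=0$ we have $G=r-e^{r+c-1}\le-c$. At $U=U_1$ we have $G>U_1/M-e^{\lambda-1}\ge0$. One step changes $r$ by $O(1/M)$, and it changes $a_i$ at a single option, which carries $O(1)$ agents. As $X$ is Lipschitz on $[c,k]$, the step changes $G$ by $O(1/M)$. Some $U>0$ therefore satisfies (19).

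*Prescribed fraction.* Under (8), choose $n_i\le\lfloor(v_i-E_{\rm c})_+/k\rfloor$ with $\sum_in_i=\lfloor fM\rfloor$. Then $r=E_{\rm c}$, and $J_i=r+k$ on occupied options. The expression

$$
\frac{e^{E+d-1}-E}{X(k-d)-E}
$$

runs continuously from $f_-$ to $f_+<1$ as $d$ runs from $0$ to $k$. Choose $d\in(0,k)$ at which it equals $f$. Then $\phi=r+d$ satisfies (18) and (19).

### 4.5 The lower class strategy

Fix a placement satisfying (18) and (19). We take $\tau=2$ for the Nash state and $\tau=1$ for the replicator fixed point. For parameters

$$
b\in[0,\,1+\log(1/c)],\qquad \eta\in[0,1/M]^N,
$$

let the $m$ remaining agents play

$$
q_i=\frac{(a_i+\eta_i-\mu)_+}{k(m-1)+\tau b}, \tag{20}
$$

where $\mu$ is fixed by $\sum_iq_i=1$. All estimates below are uniform in $(b,\eta)$.

Normalization gives $S(\mu)\le k(m-1)+\tau b\le S(\mu-1/M)$. By (17), $\mu=r+O(1/M)$. It follows that $q_i=O(1/M)$, that $s_{\rm L}:=|q|^2=O(1/M)$, and that all loads are bounded.

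The income that option $i$ offers to one of the remaining agents is

$$
u_i=a_i-k(m-1)q_i=\min(a_i,r)+O(1/M). \tag{21}
$$

It equals $r+O(1/M)$ on the support of $q$. The same estimates hold for $w_i=a_i-kmq_i$, so $\max_iw_i=r+O(1/M)$. An agent placed on $i$ has income $J_i+O(1/M)$.

At the trial mean $e^{\phi-1}$, the average reward is $e^{\phi-1}+o(1)$, by (19). The average is nonincreasing in the trial mean, so the true mean and rewards are

$$
y=e^{\phi-1}+o(1),\qquad R_{\rm L}=r+O(1/M),\qquad R_i=X(J_i-\phi)+o(1). \tag{22}
$$

Here $R_i>1$ is the reward of an agent placed on $i$. By (10) and (18), $\log(y/R_{\rm L})>k$ for large $M$. The profile is thus a state, and its upper class consists of the placed agents.

For every agent, $R-s$ is bounded below by a positive constant. Each root is therefore a smooth function of $(I,s,\log y)$, with uniformly bounded first and second derivatives on a neighborhood of fixed size. Its differential is

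$$
dR=\chi\,\big[\,dI+\log(R/y)\,ds-s\,d\log y\,\big],\qquad \chi=\frac R{R-s}=O(1). \tag{23}
$$

By the implicit function theorem, the self-consistent rewards are smooth near this profile.

For a lower class agent $\alpha$ put

$$
D=My+\sum_{\beta\ne\alpha}\chi^\beta s^\beta,\qquad
\gamma_i=\frac kD\sum_{\beta\ne\alpha}\chi^\beta p_i^\beta.
$$

The number $\gamma_i$ measures how much $\alpha$ lowers $\log y$ by competing with others for option $i$. Since loads are bounded, $0\le\gamma_i=O(1/M)$. Also $|\gamma|\le\sum_i\gamma_i=O(1)$.

The map

$$
(b,\eta)\mapsto\big(\log(y/R_{\rm L}),\ (\tau-1)s_{\rm L}\gamma\big)
$$

is continuous. For large $M$ it sends the parameter box into itself, by (22) and because $s_{\rm L}\gamma_i=O(M^{-2})$. Brouwer's theorem provides a fixed point. There $b>k$, and (20) gives

$$
u_i-\tau bq_i+(\tau-1)s_{\rm L}\gamma_i\le\mu,\qquad\text{with equality if }q_i>0. \tag{24}
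$$

### 4.6 Unilateral deviations

Suppose that an agent gains by changing its strategy by a vector $h$. The other incomes change by $d_\beta=-k\langle p^\beta,h\rangle$. Bounded loads give $\sum_\beta|d_\beta|=O(\|h\|_1)$.

At fixed $y$, the reward of $\beta$ changes by $O(|d_\beta|)$. For small $d_\beta$ this follows from smoothness, and otherwise from the boundedness of rewards. Rewards are nonincreasing in the mean, and the deviator's gain is positive and bounded. Therefore

$$
-O(\|h\|_1/M)\le y'-y\le O(1/M). \tag{25}
$$

Let $R'$ be the deviator's new root, which is at least its new reward.

*Upper class.* Suppose the agent moves probability $t>0$ away from its option. By (18) and (21), $I'\le I-ct$. Since $R'>R>1>y'$, inequality (25) gives

$$
R'-\log R'\le I'-\log y'\le R-\log R-ct+O(t/M).
$$

For large $M$ this contradicts $R'>R>1$.

*Lower class, first step.* By (21), $I'\le r+O(1/M)$. On the other hand, $1+\log y'=\phi+o(1)\ge r+c-o(1)$. Lemma 1(c) thus excludes $R'\ge y'$, and so $R_{\rm L}<R'<I'$. Consequently

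$$
\Delta:=R'-R_{\rm L}=O(1/M),\qquad s'\log(y'/R')=I'-R'=O(1/M).
$$

The regret is therefore $O(1/M)$ for both values of $\tau$. Since $\log(y'/R')=b+o(1)$, we also get $s'=O(1/M)$ and $|h|=O(M^{-1/2})$. In particular $R'$ is not a double root, so it is the new reward.

*Lower class, second step.* Now let $\tau=2$, and put $\zeta=\log(y'/y)=O(1/M)$. Expanding the other agents' rewards with (23) and summing gives

$$
D\zeta=\Delta-D\langle\gamma,h\rangle+O\big(M(|h|^2+\zeta^2)\big).
$$

As $D\ge My$, this yields first $\zeta=O(\Delta+|h|)$, and then

$$
\zeta=-\langle\gamma,h\rangle+O(\Delta+|h|^2).
$$

The deviator's old and new equations are

$$
R_{\rm L}=\langle u,q\rangle-bs_{\rm L},\qquad
R'=\langle u,q+h\rangle-bs'+s'\big[\log(R'/R_{\rm L})-\zeta\big].
$$

Subtract them, and use $s'=o(1)$ and $s'-s_{\rm L}=2\langle q,h\rangle+|h|^2=o(|h|)$. The result is

$$
\Delta=\langle u-2bq+s_{\rm L}\gamma,\,h\rangle-b|h|^2+o(\Delta+|h|^2).
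$$

The inner product is nonpositive by (24). Hence $\Delta+b|h|^2\le o(\Delta+|h|^2)$, which is impossible for $\Delta>0$ and large $M$. The state with $\tau=2$ is an exact Nash state.

### 4.7 Dynamical stability

Let $\tau=1$. The lower class payoffs are $u_i-bq_i$. By (24), they equal $R_{\rm L}$ on the support of $q$ and are at most $R_{\rm L}$ elsewhere. An upper class agent has payoff $w_j\le\lambda<R$ on every option it does not use. The state is thus a fixed point $\hat p$ of (7).

Fix a large $M$ and write $p=\hat p+h$. The relative entropy $V=\sum_{\alpha,i}\hat p_i^\alpha\log(\hat p_i^\alpha/p_i^\alpha)$ satisfies

$$
\dot V=\sum_\alpha\langle h^\alpha,E^\alpha(p)\rangle
=\sum_\alpha\langle h^\alpha,E^\alpha(\hat p)\rangle+Q(h)+O(|h|^3).
$$

Here $Q(h)=\sum_\alpha\langle h^\alpha,dE^\alpha\rangle$, with differentials taken in the direction $h$.

Let $t$ be the total probability placed on options with $E_i^\alpha(\hat p)<R^\alpha$. The linear term is at most $-c_1t$, for some $c_1>0$ depending on $M$. Let $T$ be the space of perturbations in which each $h^\alpha$ sums to zero and vanishes on these options. We can write $h=h_0+O(t)$ with $h_0\in T$, so

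$$
\dot V\le-c_1t+Q(h_0)+O(t|h|+|h|^3).
$$

It suffices to prove that $Q$ is negative definite on $T$.

Only lower class agents move in $T$. By permutation symmetry, $Q$ splits into its restrictions to two subspaces: perturbations with $\sum_\alpha h^\alpha=0$, and perturbations common to the whole class.

*Perturbations summing to zero.* The loads do not change, and $dy=0$ by symmetry. Thus

$$
dE^\alpha=-(b-k)h^\alpha+q\,\frac{dR^\alpha}{R_{\rm L}},\qquad dR^\alpha=\langle q,dE^\alpha\rangle.
$$

Solving for $dR^\alpha$ gives

$$
Q=-(b-k)\sum_\alpha\Big(|h^\alpha|^2+\frac{\langle q,h^\alpha\rangle^2}{R_{\rm L}-s_{\rm L}}\Big),
$$

which is negative definite because $b>k$.

*A common perturbation $\bar h$.* Here

$$
dE^\alpha=-\big(k(m-1)+b\big)\bar h+q\,d\log(R_{\rm L}/y).
$$

Every income and purity has differential $O(M|\bar h|)$, with a constant independent of $M$. Summing (23) over all agents gives the same bound for $d\log y$, and then for $dR_{\rm L}$. Since $|q|=O(M^{-1/2})$,

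$$
\langle\bar h,dE^\alpha\rangle\le\big(-k(m-1)+O(\sqrt M)\big)|\bar h|^2.
$$

This is negative for large $M$ and $\bar h\ne0$.

Hence $V$ is a strict local Lyapunov function, which completes the proof of Theorem 3. ∎

## 5. Discussion and conclusion

In the shopping trouble model, a reward above the mean sustains itself through the envy term. A small upper class leaves the mean low, and the same high reward is then open to anyone who commits to a pure strategy. Nash stability requires an upper class large enough to close this opportunity. As envy and population grow, the resulting mean $\varepsilon/e$ is asymptotically the largest that any profile can achieve, by (6) and (12).

These results do not dispute that replicator dynamics reaches a monarchy from random initial conditions, as observed in [1,2]. The profitable deviation is a finite jump to another self-consistent reward, and the Nash condition disregards the path leading there. Replicator stability therefore does not imply Nash stability, even approximately. Theorem 3 shows in turn that the dynamics has attractors with an upper class close to $1/e$. The shrinking of the upper class depends on the initial conditions and is not a property of all stable states.

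Our theorems concern strong envy and equilibria without migration. They do not cover the transition from forced cooperation, nor the variant [3] in which agents compare incomes and the feedback in (2) is absent. It remains open whether a learning rule with occasional large experiments leads from monarchy into the Nash window.
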